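# The Price of Batching in Fractional Immunization

Claude

*Autonomous unpublished manuscript*

## Abstract

The SMART-ALLOC algorithm of Prakash et al. hands out $k$ antidotes in batches of $r$ and recomputes eigenvector centralities between batches. Its authors suggest taking $r$ proportional to the spectral gap. We determine how far this approach can be pushed when each antidote halves the incoming weights of a node and quality is measured by the drop in the largest eigenvalue.

Suppose a weighted directed network on $N$ nodes keeps a relative gap $\gamma$ under every fractional allocation of up to $2k$ antidotes. We prove that SMART-ALLOC is then within a factor $O(\min\{r,\log(N/\gamma)\}/\gamma)$ of optimal. For $\gamma\le 1/3$ and $N\ge \mathrm{poly}(k/\gamma)$, we prove a matching lower bound for *every* deterministic algorithm that sees only centralities and eigenvalues. Randomization does better. For $k\le N$, a simple variant achieves the factor $O(1/\gamma)$, the best possible from this information, with $O(\gamma^{-2}\log^2(N/\gamma))$ recomputations. If the gap is guaranteed only at the recomputations, the worst case of SMART-ALLOC over all batch sizes becomes $\Theta(N/\gamma)$.

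## 1 Introduction

Given the eigenvector centralities of a network, how many antidotes can we place before we must compute them again? Prakash, Adamic, Iwashyna, Tong and Faloutsos [11] introduced fractional immunization to slow the spread of resistant bacteria between hospitals. Their algorithm SMART-ALLOC owes its speed to batching: it places $r$ antidotes using the old centralities, and only then 're-syncs'. They propose, as a rule of thumb, that $r$ be proportional to the spectral gap. They prove that each batch is optimal for a linearized objective, but give no guarantee for the true one.

Consider a patient who passes through several hospitals in sequence. Each of them owes its centrality to the same stream of patients, so protecting all of them achieves little more than protecting one. A directed network can contain such a sequence and still have a large gap, and the centralities need not reveal it.

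In this paper we quantify this effect up to constant factors. The *loss* of an algorithm is the best possible drop in the largest eigenvalue divided by the drop it achieves. A gap is *persistent* if it survives every fractional allocation of up to twice the budget. A *centrality rule* is any algorithm that learns about the network only through the centralities and eigenvalues at its re-syncs. Table 1 summarizes the results.

**Table 1: Worst-case loss with halving antidotes.** The first three lower bounds assume $\gamma\le1/3$ and $N\ge(165k/\gamma^4)^2$.

| Network and gap | Upper bound | Lower bound |
|---|---|---|
| Directed, persistent | $O(\min\{r,\log(N/\gamma)\}/\gamma)$ for SMART-ALLOC | Matching, for all deterministic centrality rules |
| Directed, persistent | $O(1/\gamma)$ for SCATTER, if $k\le N$ and $k/r\ge C\gamma^{-2}\log^2(N/\gamma)$ | Matching, for all randomized centrality rules |
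| Undirected, at re-syncs only | $O(1/\gamma)$ for SMART-ALLOC | Matching, for all randomized centrality rules |
| Directed, at re-syncs only | $O(N/\gamma)$ for SMART-ALLOC | Matching, for SMART-ALLOC with $r=k=\Theta(N)$ |

The first row shows that the rule of thumb has the right form when the gap persists and $r\le\log N$: the worst-case loss is then proportional to $r/\gamma$. It also shows that a deterministic rule needs $\Omega(k)$ re-syncs to guarantee loss $O(1/\gamma)$ on large networks. For a constant gap, our randomized rule SCATTER needs only $O(\log^2N)$.

We discuss earlier work in § 2 and state the model and the lower bound in § 3. The algorithms and their guarantees are in § 4 and § 5. In § 6 we drop persistence, and § 7 concludes.

## 2 Related Work

Briefly, the guarantees we know for batched eigenvector methods concern a surrogate objective or undirected networks. We know of no earlier tight bound relating batch size, gap and the true drop in a directed network. The relevant work falls into three groups.

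**Immunization.** Chen et al. [3] analyze NetShield and its batched version NetShield+ on undirected graphs. They approximately maximize a surrogate, the shield value, and relate it to the drop when the gap is large. Le et al. [7] and Avena et al. [1] give improved heuristics for networks with small gaps or communities. Saha et al. [14] obtain bicriteria approximations for node and edge removal by hitting closed walks, an idea we use in § 5.2. They also give bad instances for eigenvector scores, with no gap assumption. Preciado et al. [12] allocate divisible resources by geometric programming. Algorithms that read the whole matrix, such as those of [12, 14], fall outside our lower bounds.

**Perturbation and spectral gaps.** First- and second-order estimates of the drop appear in [13, 10]. Mehta and Schulman [9] show that a directed network can have the largest possible gap and yet expand poorly. The examples in § 6 show a related failure, using the classical winning-streak chain [8].

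**Techniques.** Lemma 1 turns the absence of zeros of a polynomial into a derivative bound, a strategy used for spin systems by Chen, Liu and Vigoda [4]. Sampling among high-scoring candidates to limit overlap is a standard device in parallel set cover [2].

## 3 Problem Formulation and Lower Bound

We are given:

- A strongly connected weighted digraph on $N\ge2$ nodes, with adjacency matrix $A$. Weights are at most 1 and self-loops are allowed.
- A budget of $k$ antidotes and a batch size $r$ dividing $k$. We write $q=k/r$.
- The utility function $f(x)=2^{-x}$, which is used in all experiments of [11].

An *allocation* is a real vector $x\ge0$, of size $|x|=\sum_i x_i$. Put $F_x=\mathrm{diag}(2^{-x_i})$. Let $\lambda(x)$ be the largest eigenvalue of $AF_x$, with right and left eigenvectors $u$ and $v$. Let $\lambda_2(x)$ have the largest modulus among the other eigenvalues. Define the *centralities*, the *gap* and the *drop* by

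$$\pi_i(x)=\frac{u_iv_i}{v^Tu},\qquad \mathrm{gap}(x)=1-\frac{|\lambda_2(x)|}{\lambda(x)},\qquad \Delta(x)=1-\frac{\lambda(x)}{\lambda(0)}.$$

**PROBLEM 1.** *Find an integer allocation of size $k$ with the largest drop.*

This has the same solutions as MIN-CONN in [11]. Call its value OPT. The *loss* of an algorithm is OPT divided by the expected drop of its output.

### 3.1 Centrality rules and persistent gaps

A *centrality rule* works in $q$ rounds. Each round begins with a *re-sync*, which reveals all centralities and all eigenvalues of the current matrix. The rule then irrevocably places $r$ antidotes. It may use its whole history and unlimited computation. SMART-ALLOC, with ties broken by node index, is a deterministic centrality rule.

The network has *persistent gap* $\gamma>0$ if $\mathrm{gap}(x)\ge\gamma$ for every real allocation with $|x|\le2k$. Our lower bound holds even under this strong promise.

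### 3.2 The lower bound

**Main Idea.** We attach many one-way corridors to a large hub. In a narrow corridor, all nodes lie on one path and protecting them is redundant. In a wide corridor, the important nodes mostly lie on different paths. The two kinds of node have exactly the same centrality at every re-sync until their corridor receives an antidote. Corridors of length about $\log N$ are compatible with a persistent gap.

**THEOREM 1.** *Let $\gamma\le1/3$ and $N\ge(165k/\gamma^4)^2$.*

*(a) Every deterministic centrality rule has loss $\Omega(\min\{r,\log N\}/\gamma)$ on some $N$-node network with persistent gap $\gamma$.*

*(b) For every $r$, every randomized centrality rule has loss $\Omega(1/\gamma)$ on some undirected $N$-node network with persistent gap $\gamma$.*

*Proof.* See Appendix A.

Throughout the paper, implied constants are absolute.

## 4 Matching Algorithms—Overview

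### 4.1 Algorithm SMART-ALLOC

Each batch $b$ is chosen by the routine *GreedyDrop* of [11]. Starting from $b=0$, it repeats $r$ times the step of adding an antidote at a node that maximizes $\pi_i2^{-b_i-1}$. By [11, Theorem 2], the result maximizes the *predicted drop* $\sum_i\pi_i(1-2^{-b_i})$ among integer allocations of size $r$. We will show that this algorithm already matches Theorem 1(a).

### 4.2 Algorithm SCATTER

The adversary in Theorem 1(a) lines up the nodes of each batch along a few paths. We prevent this by drawing the batch from a larger pool.

**Algorithm 1** SCATTER

**Input:** network, budget $k\le N$, batch size $r\le k/2$

1. Set $t=\lfloor\sqrt{q/2}\rfloor$.
2. Repeat $q$ times:
   - Re-sync, and let $S$ be the $rt$ most central nodes.
   - Give one antidote to each node of a uniformly random $r$-subset of $S$.

The algorithm does not need to know $\gamma$.

## 5 Matching Algorithms—Theorems and proofs

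Drops, gaps and centralities are unchanged if we rescale the matrix or conjugate it by a positive diagonal matrix. When analyzing one round, we may therefore take the current matrix to be a stochastic matrix $P$. Its centralities $\pi$ are then its stationary distribution. Within a round, allocations and drops are measured from $P$, so $\lambda(0)=1$.

### 5.1 A single antidote—Details

The key step is a perturbation bound that involves neither $N$ nor any condition number. Let $e_i$ be the allocation of one antidote to node $i$, and let $c_0=2^{-18}$.

**LEMMA 1.** *If $\mathrm{gap}(se_i)\ge\gamma$ for all $s\in[0,1]$, then $\Delta(e_i)\ge c_0\gamma\pi_i$, and for all $t\ge0$,*

$$|(P^t)_{ii}-\pi_i|\le2^{20}\gamma^{-2}(1+\gamma/2)^{-t}.$$

*Proof.* See Appendix B.

### 5.2 A batch—Details

To handle many nodes at once we count closed walks $\omega=(\omega_1,\dots,\omega_t)$. The weight $P(\omega)$ is the product of the $t$ transition probabilities around $\omega$. Write $x(\omega)=\sum_jx_{\omega_j}$ and

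$$Z(x)=\mathrm{tr}\,(PF_x)^t=\sum_\omega P(\omega)2^{-x(\omega)}.$$

Let $W(S)$ be the total weight of the walks that meet the set $S$. Put $\xi=c_0\gamma/(100N^2)$. Let $t_0=O(\gamma^{-1}\log(N/\gamma))$ be the least integer with $2^{20}\gamma^{-2}N(1+\gamma/2)^{-t_0}\le\xi$.

**LEMMA 2.** *Suppose $\mathrm{gap}(x)\ge\gamma$ whenever $|x|\le k$, and let $t\ge t_0$. Then:*

*(a) $|Z(x)-\lambda(x)^t|\le\xi\lambda(x)^t$ whenever $|x|\le k$.*

*(b) $|(P^t)_{ii}-\pi_i|\le\xi$ for all $i$.*

*(c) If $b$ is an integer allocation with support $S$ and $|b|\le k$, then*

$$1-\lambda(b)^t-2\xi\le W(S)\le2t\Delta(b)+4\xi.$$

*Proof.* See Appendix B.

These lemmas give both guarantees.

**THEOREM 2.** *On a network with persistent gap $\gamma$, SMART-ALLOC has loss $O(\min\{r,\log(N/\gamma)\}/\gamma)$.*

**THEOREM 3.** *On a network with persistent gap $\gamma$, if $k\le N$ and $q\ge2t_0^2$, then SCATTER has loss $O(1/\gamma)$.*

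*Proofs.* See Appendix B.

## 6 Examples: Gaps that do not persist

The rule of thumb in [11] refers to the gap that one actually measures. This raises two questions: (i) what does a measured gap guarantee, and (ii) can that guarantee be improved for SMART-ALLOC?

### 6.1 What a measured gap guarantees

**THEOREM 4.** *Suppose the gap is at least $\gamma$ at every re-sync of SMART-ALLOC. For every batch size, its loss is at most $1+4N/\gamma$. On undirected networks it is at most $1+8/\gamma$.*

*Proof.* See Appendix C.

### 6.2 Tightness

Theorem 1(b) shows that the undirected bound is tight. The directed bound is tight as well, and a nearly linear loss can occur with a single antidote.

**THEOREM 5.** *(a) For every $\gamma\in(0,1]$ and $\ell\ge1$, there is a network with $N=17\ell$ nodes and initial gap $\gamma$ on which SMART-ALLOC with $r=k=2\ell$ has loss at least $N/(136\gamma)$.*

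*(b) For all large $N$, there is an $N$-node network with initial gap 1 on which SMART-ALLOC with $r=k=1$ has loss at least $(N-1)/(8\ln N)$.*

*Proof.* See Appendix C.

## 7 Conclusion

We determined, up to constants, the worst-case cost of batching in SMART-ALLOC with halving antidotes. On large networks with a persistent gap, no deterministic use of centralities and eigenvalues improves on it. Random batches do improve on it, and they reach the best loss that this information allows. Without persistence, even the largest possible gap gives little protection in a directed network.

These are worst-case results about the eigenvalue, and we have not optimized their constants. The least number of re-syncs that a randomized rule needs for loss $O(1/\gamma)$ remains open.

## References

[1] L. Avena, A. Gaudillière, I. Gurewitsch, A. Randriamandroso, and A. Troiani. Network node immunization: improving Netshield algorithm through random rooted forests. *arXiv:2606.04131*, 2026.

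[2] B. Berger, J. Rompel, and P. W. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. *J. Comput. Syst. Sci.*, 49, 1994.

[3] C. Chen, H. Tong, B. A. Prakash, C. E. Tsourakakis, T. Eliassi-Rad, C. Faloutsos, and D. H. Chau. Node immunization on large graphs: Theory and algorithms. *IEEE TKDE*, 28, 2016.

[4] Z. Chen, K. Liu, and E. Vigoda. Spectral independence via stability with applications to Holant-type problems. In *FOCS*, 2021.

[5] J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[6] J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math.*, 12, 1961.

[7] L. T. Le, T. Eliassi-Rad, and H. Tong. MET: A fast algorithm for minimizing propagation in large graphs with small eigen-gaps. In *SDM*, 2015.

[8] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, 2nd edition, 2017.

[9] J. C. Mehta and L. J. Schulman. Edge expansion and spectral gap of nonnegative matrices. In *SODA*, 2020.

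[10] A. Milanese, J. Sun, and T. Nishikawa. Approximating spectral impact of structural perturbations in large networks. *Phys. Rev. E*, 81, 2010.

[11] B. A. Prakash, L. Adamic, T. Iwashyna, H. Tong, and C. Faloutsos. Fractional immunization in networks. In *SDM*, 2013.

[12] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas. Optimal resource allocation for network protection against spreading processes. *IEEE Trans. Control Netw. Syst.*, 1, 2014.

[13] J. G. Restrepo, E. Ott, and B. R. Hunt. Characterizing the dynamical importance of network nodes and links. *Phys. Rev. Lett.*, 97, 2006.

[14] S. Saha, A. Adiga, B. A. Prakash, and A. K. S. Vullikanti. Approximation algorithms for reducing the spectral radius to control epidemic spread. In *SDM*, 2015.

# Appendix

## A Proofs from Section 3

We build networks by *splitting* the states of an irreducible stochastic matrix $\bar P$. Each state $a$ becomes a set of nodes with positive *shares* $w_i$ summing to 1. For $i\in a$ and $j\in a'$, set $A_{ij}=\bar P_{aa'}w_j$. Given an allocation $x$, put $\bar f_a=\sum_{i\in a}w_i2^{-x_i}$ and $\bar F=\mathrm{diag}(\bar f_a)$.

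**LEMMA 3.** *The matrices $AF_x$ and $\bar F\bar P$ have the same nonzero eigenvalues. The centrality of a node $i\in a$ is $w_i2^{-x_i}/\bar f_a$ times that of $a$ in $\bar F\bar P$.*

*Proof.* Write $AF_x=U\bar PV$, where $U_{ia}=\mathbb 1[i\in a]$ and $V_{ai}=w_i2^{-x_i}\mathbb 1[i\in a]$. Since $VU=\bar F$, the first claim follows. If $\bar u$ and $\bar v$ are the Perron vectors of $\bar F\bar P$, then those of $AF_x$ are $U\bar F^{-1}\bar u$ and $V^T\bar v$. This gives the second claim. □

### Proof of Theorem 1

**The network.** For part (a) let $\ell=\min\{r,\lfloor\frac18\log_2N\rfloor\}$, and for part (b) let $\ell=1$. Set

$$\beta=3\gamma,\qquad D=\lceil\ell/\beta\rceil,\qquad n=2kD^3,\qquad \eta=\frac{2^{-\ell}}{160kD^3}.$$

The chain $\bar P$ has a hub state $0$ and a number of corridors. Corridor $c$ has $\ell$ stages and a *flow* $\eta_c$. From the hub, the chain enters the first stage of $c$ with probability $\beta\eta_c$, and stays at the hub with the remaining probability. From a stage, it advances with probability $\beta$ and otherwise stays. Advancing from the last stage leads to the hub. There are:

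- $n$ narrow corridors of flow $\eta$, in which each stage is one *heavy* node;
- $n$ narrow corridors of flow $\eta/D$, in which each stage is one *light* node;
- $\lfloor k/\ell\rfloor$ wide corridors of flow $D\eta$, in which each stage is split into one heavy node of share $1/D$ and $D(D-1)$ light nodes of share $1/D^2$.

The total flow $H$ is at most $5kD^3\eta$, so $2^\ell H\le1/32$. The corridors use at most $5kD^4$ nodes. Split the hub equally among the remaining $M$ nodes. Since $D\le\ell/\gamma$ and $2^\ell\ell^4\le16^\ell\le\sqrt N$, we have $N\ge165k2^\ell D^4$. Hence $M\ge D/\eta$.

**Step 1: the gap persists.** If $|x|\le2k$, then $\bar f_0\ge1-2k/M\ge1-\beta/16$. Let $d_0=1$, and let $d_a=2^{\ell+1-p}$ when $a$ is the $p$-th stage of a corridor. Apply Gershgorin's theorem to the similar matrix with entries $\bar f_a\bar P_{aa'}d_{a'}/d_a$.

Every corridor row sums to at most $1-\beta/2$. The hub disc has center $\bar f_0(1-\beta H)$ and radius at most $\beta2^\ell H$, so it lies in $|z|\ge1-\beta/8$. Thus one eigenvalue has modulus at least $1-\beta/8$, and all others have modulus at most $1-\beta/2$. So $\mathrm{gap}(x)\ge3\beta/8\ge\gamma$.

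**Step 2: untouched corridors look alike.** Call a corridor *touched* if one of its nodes has an antidote. Let $\mu=(\lambda(x)-1+\beta)/\beta$, which is positive by Step 1. At stage $p$ of an untouched corridor $c$, the eigenvector equations of $\bar F\bar P$ give

$$\bar u_{c,p}=\bar u_0\,\mu^{-(\ell+1-p)},\qquad \bar v_{c,p}=\bar v_0\bar f_0\,\eta_c\,\mu^{-p}.$$

The product is $\eta_c$ times a factor independent of $c$ and $p$. By Lemma 3, all heavy nodes of untouched corridors have the same centrality, and so do all their light nodes. A re-sync is therefore determined by which node labels are hub, heavy or light, together with the allocation and the positions of the labels in touched corridors.

**Step 3: the drop of any rule.** Consider the principal submatrix of $\bar F\bar P$ on the hub and the untouched corridors. Its least row sum is a lower bound on $\lambda(x)$. For $|x|=k$ this gives

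$$\Delta(x)\le\frac kM+\beta\sum_{c\text{ touched}}\eta_c\le\frac{\beta k\eta}{\ell}+\beta\sum_{c\text{ touched}}\eta_c.\tag{1}$$

**Step 4: $\mathrm{OPT}\ge k\eta/36$.** Give one antidote to each heavy node of each wide corridor. This uses at most $k$ antidotes. Let $\lambda=1-\Delta$ be the resulting eigenvalue, so that $\mu=1-\Delta/\beta$. With $\bar u_0=1$, the eigenvector equation at the hub reads

$$\Delta=\beta\sum_c\eta_c(1-\bar u_{c,1}).$$

In particular $\Delta\le\beta H$. Hence $\ell\Delta/\beta\le1/32$ and $\mu^{-\ell}\le1+2\ell\Delta/\beta$.

For a narrow corridor, $\bar u_{c,1}=\mu^{-\ell}$. In a wide corridor every stage has $\bar f=1-1/(2D)$. Using $\lambda\ge1/2$ and $\beta D\le2\ell$, we get

$$\bar u_{c,1}=\Big(\frac{\lambda/\bar f-1+\beta}{\beta}\Big)^{-\ell}\le\Big(\mu+\frac1{8\ell}\Big)^{-\ell}\le\frac89\mu^{-\ell}\le\mu^{-\ell}-\frac19.$$

The wide corridors have total flow at least $(k/2\ell)D\eta\ge k\eta/(2\beta)$. So $\Delta\ge k\eta/18-2\ell H\Delta$, which gives $\Delta\ge k\eta/36$.

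**Step 5: deterministic rules.** Tell the rule which labels are hub, heavy and light, and assign labels to corridor positions as it runs. When a batch uses heavy labels that have no position yet, pack them into at most $\lceil r/\ell\rceil$ fresh narrow corridors. Fill the remaining places in these corridors with other unplaced heavy labels. Do the same for light labels.

At most $2k/\ell\le n$ narrow corridors of each kind are needed in total. By Step 2, every re-sync is consistent with every completion of the labeling, so the run is a run on one fixed network. No wide corridor is touched, and (1) bounds the drop by $5\beta k\eta/\ell$. The loss is at least $\ell/(540\gamma)$, which proves (a).

**Step 6: randomized rules.** Now $\ell=1$. Assign the heavy labels to the heavy positions uniformly at random, and likewise the light labels. Let the rule place antidotes one at a time, and reveal each corridor as soon as it is touched. By Step 2, this only helps the rule, and the unrevealed labels remain uniformly distributed.

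Each antidote therefore touches a new wide corridor with probability at most $kD^2/(n-k)\le1/D$. The expected touched flow is at most $2k\eta$, and (1) bounds the expected drop by $3\beta k\eta$. So for some labeling the loss is at least $1/(324\gamma)$.

Finally, $\bar P$ is a walk on a star, so $A$ is reversible. It is diagonally similar to the symmetric matrix with entries $\sqrt{A_{ij}A_{ji}}$, which has the same eigenvalues and centralities under every allocation. This proves (b). □

## B Proofs from Section 5

### Proof of Lemma 1

Let $\rho=\lambda(e_i)<1$, and define

$$p_s(z)=\det(I-zPF_{se_i}),\qquad G(z)=\big((I-zP)^{-1}\big)_{ii}.$$

Only column $i$ depends on $s$, so $p_s$ is affine in $2^{-s}$. By Cramer's rule, its value at $2^{-s}=0$ is $Gp_0$. Hence

$$Q:=p_1/p_0=(1+G)/2.$$

Let $\Omega=\{|z|<1+\gamma\}$ and $J=[1,1/\rho]$. The zeros of $p_s$ are the reciprocals of the nonzero eigenvalues of $PF_{se_i}$. For $s\in[0,1]$, the largest eigenvalue gives a zero in $J$, and by hypothesis all other zeros lie outside $\Omega$.

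Every convex combination of $p_0$ and $p_1$ equals some $p_s$. So on $\Omega\setminus J$, the function $Q$ takes no value in $(-\infty,0]$. The same holds for

$$\phi(z)=\frac{1-\rho z}{1-z}=\rho+\frac{1-\rho}{1-z}.$$

The quotient $Q/\phi$ has neither zeros nor poles in $\Omega$. Write it as $e^g$, with $g$ analytic on $\Omega$ and $g(0)=0$. On the connected set $\Omega\setminus J$ we have $g=\mathrm{Log}\,Q-\mathrm{Log}\,\phi$, with principal logarithms. By continuity, $|\mathrm{Im}\,g|\le2\pi$ throughout $\Omega$.

A harmonic function bounded in modulus by $B$ on a disc of radius $R$ has gradient at most $4B/(\pi R)$ at the center. Therefore

$$|g'(z)|\le\frac8{1+\gamma-|z|}.\tag{2}$$

For $|z|\le1-\gamma$, the series $G(z)=\sum_t(P^t)_{ii}z^t$ gives $|Q|\le1/\gamma$. Also $\mathrm{Re}\,\phi\ge1/2$ there, so $|e^g|\le2/\gamma$. Integrating (2) along rays from radius $1-\gamma$ to radius $1+\gamma/2$ changes $g$ by at most $8\ln4$. Thus

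$$|e^{g(z)}|\le2^{17}/\gamma\qquad\text{for }|z|\le1+\gamma/2.$$

As $z\to1$ we have $(1-z)G(z)\to\pi_i$, so $e^{g(1)}=\pi_i/(2(1-\rho))$. This proves the first claim.

On the circle $|z|=1+\gamma/2$ we have $|\phi|\le3/\gamma$, and hence $|G(z)-\pi_i/(1-z)|\le2^{20}\gamma^{-2}$. This difference is analytic on $\Omega$, and its Taylor coefficients are $(P^t)_{ii}-\pi_i$. Cauchy's estimate proves the second claim. □

### Proof of Lemma 2

The eigenvalues other than $\lambda(x)$ contribute at most $N(1-\gamma)^t\lambda(x)^t\le\xi\lambda(x)^t$ to the trace in modulus. This gives (a). Part (b) follows from Lemma 1.

For (c), a walk that meets $S$ loses between half and all of its weight under $b$, and other walks lose nothing. So $W(S)/2\le Z(0)-Z(b)\le W(S)$. By (a), the middle term is within $2\xi$ of $1-\lambda(b)^t$, which is at most $t\Delta(b)$. □

### From one round to all rounds

Kingman's theorem [6] states that the spectral radius of a nonnegative matrix with log-convex entries is log-convex. So $\Delta$ is concave. It is also non-decreasing, and its gradient at $x$ is $(\ln2)(1-\Delta(x))\pi(x)$. In particular,

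$$\Delta(y)\le\pi\cdot y.\tag{3}$$

**LEMMA 4.** *Suppose that in every round, given the history, the batch $b$ satisfies $\Delta(y)\le Lq\,\mathbb E\Delta(b)$ for all allocations $y$ of size $k$. Then the loss is at most $L+1$. The hypothesis holds if $\Delta(y)\le L\,\mathbb E\Delta(b)$ for all allocations $y$ of size $r$.*

*Proof.* Let $\Lambda_j$ be the largest eigenvalue after $j$ rounds and $\Lambda^*$ the optimal one, both on the original scale. Adding an optimal allocation to the current one brings the eigenvalue to at most $\Lambda^*$. So for each $j<q$,

$$\mathbb E\Lambda_q-\Lambda^*\le\mathbb E\Lambda_j-\Lambda^*\le Lq\,\mathbb E[\Lambda_j-\Lambda_{j+1}].$$

Averaging over $j$ gives $\mathbb E\Lambda_q-\Lambda^*\le L(\Lambda_0-\mathbb E\Lambda_q)$, which is the first claim. The second follows from concavity, since $\Delta(y)\le q\Delta(y/q)$. □

We also record three facts about a batch $b$ of *GreedyDrop*. Let $S$ be its support and $\hat\Delta$ its predicted drop.

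- **(G1)** $S$ contains a most central node, and $\hat\Delta\le\pi(S)\le2\hat\Delta$.
- **(G2)** If $j\notin S$, then $\pi_j\le2\hat\Delta/r$. This holds because each of the $r$ greedy steps gains at least $\pi_j/2$.
- **(G3)** If $\hat\Delta<1/2$, then $r<N$. Otherwise one antidote per node would already predict $1/2$.

### Proof of Theorem 2

Fix a round, write $\delta=\Delta(b)$, and let $|y|=r$. Persistence supplies the hypotheses of Lemmas 1 and 2. By (3), (G1) and Lemma 1,

$$\Delta(y)\le r\max_i\pi_i\le r\delta/(c_0\gamma).$$

By Lemma 4, it remains to prove $\Delta(y)\le14t\delta$ for $t=t_0$. Since $\Delta(y)\le1$, we may assume $t\delta\le1/8$.

The walks that start in $S$ have weight at least $\pi(S)-N\xi$, by Lemma 2(b). So Lemma 2(c) gives $\pi(S)\le2t\delta+(N+4)\xi$. By (G1) we have $\pi(S)\ge1/N$, so $N\xi\le\pi(S)/100$. It follows that

$$\hat\Delta\le\pi(S)\le3t\delta,\qquad N\xi\le t\delta/30.$$

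By (G3), $r<N$.

The walks that avoid $S$ have total weight

$$W_0=Z(0)-W(S)\ge1-3t\delta\ge5/8.$$

By cyclic symmetry of closed walks, Lemma 2(b) and (G2),

$$Y:=\sum_{\omega\text{ avoiding }S}P(\omega)y(\omega)\le t\sum_{j\notin S}y_j(P^t)_{jj}\le t(2\hat\Delta+N\xi)\le7t^2\delta.$$

Jensen's inequality on these walks gives $(1+\xi)\lambda(y)^t\ge Z(y)\ge W_02^{-Y/W_0}$. Taking logarithms,

$$t\Delta(y)\le\xi-\ln W_0+\frac{Y\ln2}{W_0}\le t\delta+5t\delta+8t^2\delta.$$

Hence $\Delta(y)\le14t\delta$. □

### Proof of Theorem 3

Here $t=\lfloor\sqrt{q/2}\rfloor\ge t_0$, so Lemma 2 applies and $2^{-t}\le\xi$. Fix a round. Let $\bar\pi\ge1/N$ be the mean centrality in the pool $S$, which has $rt\le N$ nodes.

**Every $y$ of size $k$ has $\Delta(y)\le2k\bar\pi$.** We may assume $k\bar\pi\le1/2$. Put $y'_i=\min\{y_i,2t\}$. Since $2t\le k/|S|$ and $S$ contains the most central nodes, (3) gives $\Delta(y')\le k\bar\pi$. In particular $\lambda(y')\ge1/2$.

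If $y(\omega)\ne y'(\omega)$, then $y'(\omega)\ge2t$. Therefore

$$Z(y')-Z(y)\le4^{-t}Z(0)\le2\xi\lambda(y')^t.$$

Lemma 2(a) now gives $(1+\xi)\lambda(y)^t\ge(1-3\xi)\lambda(y')^t$. So $\Delta(y)\le\Delta(y')+4\xi\le2k\bar\pi$.

**The random batch has a large expected drop.** Let $B$ be the chosen set and $b$ its indicator vector. Consider a walk that visits $\nu\le t$ distinct nodes of $S$. By inclusion–exclusion, it meets $B$ with probability at least $\nu/t-\binom\nu2/t^2\ge\nu/(2t)$. Also, Lemmas 1 and 2(c) give

$$W(\{i\})\ge\tfrac12\min\{1,c_0\gamma t\pi_i\}-2\xi.$$

Write $m=\min\{1,c_0\gamma t^2r\bar\pi\}$. Using Lemma 2(c) once more,

$$2t\,\mathbb E\Delta(b)+4\xi\ge\mathbb EW(B)\ge\frac1{2t}\sum_{i\in S}W(\{i\})\ge\frac m{4t}-r\xi.$$

Since $rt\le N$ and $\bar\pi\ge1/N$, the choice of $\xi$ ensures $5r\xi\le m/(8t)$. Thus $\mathbb E\Delta(b)\ge m/(16t^2)$. As $q\ge2t^2$,

$$q\,\mathbb E\Delta(b)\ge\tfrac1{16}\min\{2,c_0\gamma k\bar\pi\}\ge\frac{c_0\gamma}{32}\Delta(y).$$

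Lemma 4 completes the proof. □

## C Proofs from Section 6

### Proof of Theorem 4

Fix a round with batch $b$, support $S$, drop $\delta$ and predicted drop $\hat\Delta$. Let $|y|=r$. In each case we bound $\Delta(y)/\delta$ and apply Lemma 4.

**Undirected networks.** After scaling, the current matrix is diagonally similar to a symmetric matrix $B$ with largest eigenvalue 1. Its unit Perron vector $u$ satisfies $u_i^2=\pi_i$.

From $B\preceq(1-\gamma)I+\gamma uu^T$, the largest eigenvalue of $F_b^{1/2}BF_b^{1/2}$ is at most $1-\gamma\hat\Delta$. So $\delta\ge\gamma\hat\Delta$.

Next evaluate the Rayleigh quotient of $F_y^{1/2}BF_y^{1/2}$ at $u$. Since $\sqrt{ff'}\ge f+f'-1$ for $f,f'\in[0,1]$, we get from (G1) and (G2)

$$\Delta(y)\le2\sum_i\pi_i(1-2^{-y_i})\le2(\pi(S)+2\hat\Delta)\le8\hat\Delta\le8\delta/\gamma.$$

**Directed networks.** We show $\Delta(y)\le4N\delta/\gamma$, and may assume $\delta<\gamma/(4N)$. Let $\tau_j$ be the hitting time of $j$ for the chain $(X_t)$ with transition matrix $P$, with $\tau_j=0$ if $X_0=j$. Kemeny's identity [5] states that, for every starting node $i$,

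$$\sum_j\pi_j\mathbb E_i\tau_j=K:=\sum_{\theta}\frac1{1-\theta},$$

where $\theta$ runs over the $N-1$ eigenvalues of $P$ other than 1. Thus $K+1\le N/\gamma$.

Let $h>0$ satisfy $F_bPh=(1-\delta)h$ and $\max h=1$. Then $h-Ph\le\delta$, so $h(X_t)+\delta t$ is a submartingale. Start it at a maximizer of $h$, stop it at $\tau_j$, and average over $j$ drawn from $\pi$. This gives $\pi\cdot h\ge1-K\delta$. Since $Ph\le1$ and $\pi\cdot Ph=\pi\cdot h$,

$$\hat\Delta\le\sum_i\pi_i(1-2^{-b_i})(Ph)_i+\sum_i\pi_i\big(1-(Ph)_i\big)\le\delta+K\delta\le N\delta/\gamma.$$

By (G3), $r<N$.

The time reversal $P^*$ has the same eigenvalues as $P$. So the corresponding eigenvector $h^*$ of $F_bP^*$ also satisfies $\pi\cdot h^*\ge1-K\delta$. The centralities $\pi_j(b)$ are proportional to $\pi_jh_jh_j^*2^{b_j}$. These numbers sum to at least $1-2K\delta\ge1/2$, because $h_jh_j^*\ge h_j+h_j^*-1$. Hence $\pi_j(b)\le2\pi_j$ for $j\notin S$.

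Let $w$ be the gradient of $\Delta$ at $b$. For $j\notin S$, (G2) gives

$$w_j\le(4\ln2)\hat\Delta/r\le3N\delta/(\gamma r).$$

Concavity and $\Delta(0)=0$ give $w\cdot b\le\delta$. So $w_j\le\delta$ for $j\in S$, and the same bound holds there because $r<N$. By concavity again,

$$\Delta(y)\le\delta+w\cdot y\le4N\delta/\gamma.\qquad\square$$

### Proof of Theorem 5

The winning-streak chain $R$ has states $0,\dots,\ell$. From state $p$ it moves to $0$ with probability $\epsilon$, and to $\min\{p+1,\ell\}$ with probability $a=1-\epsilon$. The rows of $R^\ell$ are identical, so all eigenvalues other than 1 are zero. The stationary probabilities are $\epsilon a^p$ for $p<\ell$, and $a^\ell$ for state $\ell$.

**(a)** Take $\epsilon=1/(4\ell)$ and $\bar P=(1-\gamma)I+\gamma R$. Split state $\ell$ into $16\ell$ nodes with equal shares. By Lemma 3, the gap is $\gamma$.

The $\ell$ unsplit nodes have centrality at least $3\epsilon/4$, and the others have centrality at most $\epsilon/4$. So *GreedyDrop* prefers a second antidote at an unsplit node to a first antidote at a split one. All $2\ell$ antidotes therefore go to unsplit nodes. The untouched block of split nodes has eigenvalue $1-\gamma\epsilon$, so the drop is at most $\gamma\epsilon$.

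Instead, give one antidote to each unsplit node and to $\ell$ of the split nodes. Every diagonal entry of $\bar F$ is then at most $31/32$, so $\mathrm{OPT}\ge1/32$. The loss is at least $\ell/(8\gamma)=N/(136\gamma)$.

**(b)** Take $A=R$ with $\ell=N-1$, and choose $\epsilon$ so that $a^\ell=2\epsilon$. Then $\epsilon\le(\ln\ell)/\ell$. An antidote at state 0 makes every row sum equal to $1-\epsilon/2$, so $\mathrm{OPT}\ge\epsilon/2$.

SMART-ALLOC picks state $\ell$, the unique most central node. Its drop is at most the drop $d$ caused by deleting that state. Decomposing walks by their first return to 0 gives

$$1=\sum_{p<\ell}\epsilon a^p(1-d)^{-(p+1)}\ge1-2\epsilon+d\sum_{p<\ell}(p+1)\epsilon a^p.$$

The last sum equals $1/\epsilon-2-2\ell\epsilon$, which is at least $1/(2\epsilon)$ for large $N$. Hence $d\le4\epsilon^2$, and the loss is at least $1/(8\epsilon)\ge(N-1)/(8\ln N)$. □
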